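# Sharp rounding of piecewise constant relaxed controls for semilinear hyperbolic equations in up to three space dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study distributed control of a semilinear hyperbolic equation with an arbitrary compact control set. The coefficients are bounded and measurable in space and $C^2$ in time. The nonlinearity is Lipschitz in time and in the state, and has bounded oscillation in the control. We prove that every relaxed control which is piecewise constant on a space-time mesh of size $h$ can be rounded to a classical control on the same mesh with a state error, in $C([0,T],L^2)$, of order $h^2$ in two and three space dimensions and $h^2|\log h|$ in one. Both rates are sharp. Sum-up rounding can be of first order only, and no method that ignores the wave speed has a worst-case order above $3/2$. For finite element schemes whose mesh is comparable to the control mesh, we prove the corresponding upper bounds, and a first order energy estimate, in every dimension.

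**Keywords:** Optimal control, hyperbolic equations, relaxed controls, rounding, state constraints, vector balancing.

## 1. Introduction

A nonconvex optimal control problem is usually solved in two stages. The first produces a relaxed control, that is, a probability measure on the control set for each cell of a mesh, see Warga (1972). The second replaces each measure by a single control value. For semilinear hyperbolic equations with state constraints, Chryssoverghi, Bacopoulos, Coletsos and Kokkinis (1998) proved that the discrete classical and the discrete relaxed problems approach the same relaxed limit. They gave no rates. Here we determine how much must be lost in the second stage when the mesh is not refined.

The established quantitative tool is sum-up rounding. For controls depending on time only, it gives errors of first order, see Sager et al. (2012) for ordinary differential equations, Hante and Sager (2013) for evolution equations, and Hante (2017) for one-dimensional hyperbolic systems. For controls distributed in several variables, Manns and Kirches (2020) and Kirches et al. (2021) make the rounding error small in a weak topology and then use the compactness of the solution operator.

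The wave operator gains only one derivative, and its solution operator is not compact into the energy space. This suggests first order convergence of the states in $L^2$ and no convergence in energy. Sum-up rounding can indeed do no better (Example 5.1).

We show that a full order can nevertheless be gained. The main result, Theorem 4.2, concerns the exact state equation under the assumptions listed in the abstract. For every piecewise constant relaxed control $r$ it gives a classical control $w$ on the same mesh such that

$$\max_t\|y_w(t)-y_r(t)\|_{L^2}\le \begin{cases}Ch^2,& d=2,3,\\ Ch^2|\log h|,& d=1.\end{cases}$$

No optimality, regularity or interiority of $r$ is needed, and the spatial cells may be any Borel sets of measure at most $h^d$. For time independent coefficients, convex cells of diameter $O(h)$, and a nonlinearity which is also Lipschitz in space, the energy error is $O(h)$, with a logarithmic factor if $d=3$. Theorem 4.1 treats the fully discrete scheme of Chryssoverghi et al. (1998) in every dimension, and Theorem 4.3 bounds the resulting gap between optimal values under state constraints.

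Section 5 shows that both displayed rates are sharp, including the logarithm. It also shows that a method which does not know the wave speed cannot exceed the order $3/2$. In particular, the main result cannot be obtained by making $w-r$ small in a norm chosen independently of the equation.

The mechanism is as follows. One cell contributes at most $Ch^{1+d/2}$ to the energy norm of the error. Although there are about $h^{-d-1}$ cells, their values can be chosen so that the accumulated error in a typical mode stays of the size of a single contribution. About $h^{-d}$ modes matter, which leaves an energy error of order $h$. The same choice can be made to keep this error at frequencies near $1/h$, so that the $L^2$ error is smaller by another factor $h$.

Our external tool is the theorem of Kulkarni et al. (2024) on signed partial sums, which develops work of Banaszczyk (2012). Binary digit rounding and volume lower bounds go back to Lovász et al. (1986), and the use of weighted Euclidean norms follows the factorization method of discrepancy theory, see Matoušek et al. (2020). Moving quantization errors to harmless frequencies is familiar from signal processing, see Daubechies and DeVore (2003).

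## 2. The continuous and the discrete control problems

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain, $I:=(0,T)$ and $Q:=\Omega\times I$. We write $(\cdot,\cdot)$ and $|\cdot|$ for the inner product and norm of $L^2(\Omega)$, and $\|v\|:=|\nabla v|$ for the norm of $V:=H^1_0(\Omega)$. Set

$$a(t,y,v):=\sum_{i,j=1}^d\int_\Omega a_{ij}(x,t)\,\partial_jy\,\partial_iv\,dx,$$

where $(a_{ij})$ is symmetric and uniformly elliptic, and $a_{ij}\in C^1(\bar I,L^\infty(\Omega))$.

The control set $U$ is a compact metric space. For a probability measure $r$ on $U$ we write $\varphi(r):=\int_U\varphi(u)\,r(du)$, and we identify points of $U$ with Dirac measures. A relaxed control is a weakly measurable family $r(x,t)$ of probability measures. Its state $y=y_r$ solves

$$\langle y'',v\rangle+a(t,y,v)=(f(t,y,r),v),\quad v\in V,\qquad y(0)=y_0\in V,\quad y'(0)=y_1\in L^2(\Omega). \tag{1}$$

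The cost $J_0$ and the constraint functionals are

$$J_m(r):=\int_Qg_m(x,t,y_r,r)\,dx\,dt,\qquad 0\le m\le q.$$

The functions $f$ and $g_m$ are measurable in $(x,t)$ and continuous in $(y,u)$. We assume that $|f(x,t,0,u)|\le F(x,t)$, that $|g_m(x,t,0,u)|\le G_0(x,t)$, and that

$$|f(x,t,y,u)-f(x,t,\tilde y,u)|\le L|y-\tilde y|, \tag{2}$$

$$|g_m(x,t,y,u)-g_m(x,t,\tilde y,u)|\le\big(G(x,t)+L|y|+L|\tilde y|\big)|y-\tilde y|, \tag{3}$$

with $F,G\in L^2(Q)$ and $G_0\in L^1(Q)$. Then (1) has a unique solution, bounded in $C(\bar I,V)\cap C^1(\bar I,L^2(\Omega))$ uniformly in $r$. This follows from the linear theory in Lions and Magenes (1972) and a contraction argument. We also assume bounded oscillation in the control:

$$|f(x,t,y,u)-f(x,t,y,\tilde u)|\le B,\qquad |g_m(x,t,y,u)-g_m(x,t,y,\tilde u)|\le B. \tag{4}$$

Let $0<h\le 1/3$, and let $S_1,\dots,S_M$ be a Borel partition of $\Omega$ with

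$$\operatorname{meas}(S_i)\le h^d.$$

Put $\Delta t:=T/N$, $t_j:=j\Delta t$, $I_j:=[t_j,t_{j+1})$ and $Q_{ij}:=S_i\times I_j$. Let $R^h$ be the set of relaxed controls with a constant value $r_{ij}$ on each $Q_{ij}$, and $W^h\subset R^h$ the set of those with values in $U$. A *rounding* of $r\in R^h$ is a control $w\in W^h$ with $w_{ij}\in\operatorname{supp}r_{ij}$ for all $i,j$. Throughout,

$$\ell:=|\log h|\ \text{ if } d=1,\qquad \ell:=1\ \text{ if } d\ge2.$$

For the discrete problem, let $V^n\subset V$ be finite dimensional and let $\vartheta\in[1/2,1]$. Write $y^{j+\vartheta}:=\vartheta y^{j+1}+(1-\vartheta)y^j$, and similarly for $z$. The discrete state $(y^j,z^j)\in V^n\times V^n$ is given by

$$\begin{aligned}y^{j+1}-y^j&=\Delta t\,z^{j+\vartheta},\\ (z^{j+1}-z^j,v)+\Delta t\,a(t_{j+1},y^{j+\vartheta},v)&=\int_{I_j}(f(t,y^j,r),v)\,dt,\qquad v\in V^n,\end{aligned} \tag{5}$$

with given initial values for which $\|y^0\|+|z^0|$ is bounded. The discrete functionals $J^n_m$ are obtained from $J_m$ by using the state $y^j$ on $I_j$. The choice $\vartheta=1$ is the scheme of Chryssoverghi et al. (1998), while $\vartheta=1/2$ has no numerical dissipation.

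The letters $C,c$ denote positive constants independent of $h$, $\Delta t$, the partition, the controls and the finite dimensional spaces. They may depend on $\Omega$, $T$, $q$, the bounds assumed for the data, and a mesh constant $\kappa\ge1$ introduced below.

## 3. Selection of classical controls

We use the following result, which is Theorem 1 of Kulkarni et al. (2024).

*Given vectors $v_1,\dots,v_P$ of Euclidean norm at most one, there are random signs $\varepsilon_1,\dots,\varepsilon_P$ such that every partial sum $\Sigma=\sum_{k\le p}\varepsilon_kv_k$ satisfies $\mathbb E\exp(\langle\Sigma,\xi\rangle^2/100)\le2$ for all unit vectors $\xi$.*

After multiplying all the signs by one more independent symmetric sign, the partial sums have mean zero. By Lemma 11 of the same paper, we then have

$$\mathbb E\,e^{\langle\Sigma,\xi\rangle}\le e^{C|\xi|^2}\quad\text{for every }\xi, \tag{6}$$

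with an absolute constant $C$.

Fix $r\in R^h$. An *observed recursion* with parameters $(\sigma,\tau,\rho)$ consists of finite dimensional Euclidean spaces $H_0,\dots,H_N$ and the following maps:

- linear maps $T_j:H_j\to H_{j+1}$ of norm at most $e^{c_0/N}$;
- continuous maps $v_{ij}:U\to H_{j+1}$ with $v_{ij}(r_{ij})=0$ and $|v_{ij}(u)|\le\sigma$;
- linear maps $D_j$ from $H_j$ to Euclidean spaces, whose squared Hilbert–Schmidt norms are at most $\tau$ and whose squared operator norms are at most $\rho$.

For $w\in W^h$, its solution is defined by

$$X_0=0,\qquad X_{j+1}=T_jX_j+\sum_{i=1}^Mv_{ij}(w_{ij}).$$

**LEMMA 3.1** *Given $\nu$ observed recursions with the same $c_0$, there is a rounding $w$ of $r$ such that each of them satisfies*

$$\max_j|D_jX_j|\le C\nu e^{c_0}\,\sigma\,(\tau+\rho\log 2N)^{1/2},$$

*with its own parameters $(\sigma,\tau,\rho)$. The constant $C$ is absolute.*

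**Proof.** Multiply the norm of $H_j$ by $\sigma^{-1}e^{-c_0j/N}$ and divide $D_j$ by $\sigma e^{c_0}$. This reduces the lemma to the case $\sigma=1$, $c_0=0$.

*Reduction to partial sums.* We use the standard dilation of contractions. Define isometries $E_j:H_j\to H_0\oplus\dots\oplus H_N$ backwards. Let $E_N$ be the inclusion, and set

$$E_jx:=E_{j+1}T_jx+(\mathrm{Id}-T_j^*T_j)^{1/2}x,$$

the last term being placed in the summand $H_j$. The range of $E_j$ lies in $H_j\oplus\dots\oplus H_N$. Hence $E_j^*E_k=T_{j-1}\cdots T_k$ for $k\le j$, and

$$X_j=E_j^*\sum_{k<j}\sum_iE_{k+1}v_{ik}(w_{ik}).$$

Let $\hat v_{ik}(u)$ be the direct sum of the vectors $E_{k+1}v_{ik}(u)$ of the $\nu$ recursions, so that $|\hat v_{ik}(u)|\le\sqrt\nu$. For $\tilde r\in R^h$ put

$$\Sigma_j(\tilde r):=\sum_{k<j}\sum_i\hat v_{ik}(\tilde r_{ik}).$$

In each recursion, $D_jX_j=\hat D_j\Sigma_j(w)$, where $\hat D_j$ satisfies the same bounds as $D_j$.

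*Removal of binary digits.* Finitely supported measures with dyadic weights are weakly dense among the probability measures on $\operatorname{supp}r_{ij}$, and $\Sigma_j(r)=0$. Thus, for a large integer $l_0$, there is $r^{l_0}\in R^h$ whose atoms lie in these supports, whose weights are multiples of $2^{-l_0}$, and which satisfies $|\Sigma_j(r^{l_0})|\le1$ for all $j$.

Suppose that $r^l$ has been constructed, with $l\ge1$. In each cell, the number of atoms whose weight is an odd multiple of $2^{-l}$ is even. Group these atoms in pairs $(u,\tilde u)$. List the vectors $\hat v_{ij}(u)-\hat v_{ij}(\tilde u)$ of all cells in order of increasing $j$, divide them by $2\sqrt\nu$, and draw signs satisfying (6). For a pair with sign $\varepsilon$, add $\varepsilon2^{-l}(\delta_u-\delta_{\tilde u})$ to $r^l_{ij}$.

This gives a relaxed control $r^{l-1}$ with no new atoms and with weights that are multiples of $2^{1-l}$. Conditionally on the preceding rounds,

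$$\mathbb E\exp\langle\Sigma_j(r^{l-1})-\Sigma_j(r^l),\xi\rangle\le\exp(C\nu4^{-l}|\xi|^2).$$

The final control $w:=r^0$ is a rounding of $r$. Multiplying the conditional estimates, we find that $Z_j:=\Sigma_j(w)-\Sigma_j(r^{l_0})$ satisfies

$$\mathbb E\,e^{\langle Z_j,\xi\rangle}\le e^{\alpha|\xi|^2/2},\qquad \alpha=C\nu.$$

*The observed norms.* We follow the Gaussian argument of Hsu et al. (2012). Let $\xi$ be an independent standard Gaussian vector, let $\mu_k$ be the eigenvalues of $\hat D_j\hat D_j^*$, and put $s:=1/(2\alpha\rho)$. Then

$$\mathbb E\,e^{s|\hat D_jZ_j|^2/2}=\mathbb E\,e^{\sqrt s\langle Z_j,\hat D_j^*\xi\rangle}\le\mathbb E\,e^{s\alpha|\hat D_j^*\xi|^2/2}=\prod_k(1-s\alpha\mu_k)^{-1/2}\le e^{s\alpha\tau}.$$

Summation over $j=1,\dots,N$ and Jensen's inequality give

$$\mathbb E\max_j|\hat D_jZ_j|^2\le2\alpha\tau+4\alpha\rho\log N.$$

Moreover, $|\hat D_j\Sigma_j(r^{l_0})|^2\le\rho$. Apply Markov's inequality to each recursion with failure probability $1/(2\nu)$. All the required bounds then hold together with probability at least $1/2$. ■

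We next introduce the norms in which the lemma will be applied. Let $\tilde V\subset V$ be finite dimensional, and let $\Pi$ be the $L^2$ projection onto $\tilde V$. Define $A=A(t)$ on $\tilde V$ by $(Ay,v)=a(t,y,v)$. Let $\omega_1^2\le\omega_2^2\le\dots$ be its eigenvalues, with $L^2$-orthonormal eigenvectors $e_k$. Comparison with the Dirichlet Laplacian of a cube containing $\Omega$, by the min-max principle, gives

$$\omega_k\ge ck^{1/d}. \tag{7}$$

For $X=(y,z)\in\tilde V\times\tilde V$, put

$$\|X\|_{s,t}^2:=(A(t)^sy,y)+(A(t)^{s-1}z,z).$$

The case $s=1$ is the energy norm. The projection onto a set of modes, regarded as a map from $\|\cdot\|_{s,t}$ to $\|\cdot\|_{0,t}$, has the singular values $\omega_k^{-s}$ of these modes, each counted twice.

**LEMMA 3.2** *If $b$ is bounded by one and vanishes outside one of the sets $S_i$, then*

$$\|(0,\Pi b)\|_{1/2,t}^2=\sum_k\frac{(b,e_k)^2}{\omega_k}\le C\ell h^{d+1}.$$

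**Proof.** Take $\theta=1/2$ if $d=1$ and $\theta=3/4$ if $d\ge2$, and let $1/p=1/2-\theta/d$. If $v$ lies in the span of the modes with $\omega_k\le\lambda$, the Hölder and Gagliardo–Nirenberg inequalities give

$$|(b,v)|\le h^{d/2+\theta}\|v\|_{L^p}\le Ch^{d/2+\theta}|v|^{1-\theta}\|v\|^\theta\le Ch^{d/2}(\lambda h)^\theta|v|.$$

Therefore $\sum_{\omega_k\le\lambda}(b,e_k)^2\le Ch^d(\lambda h)^{2\theta}$. For $l\ge0$, the modes with $2^{-l-1}<h\omega_k\le2^{-l}$ thus contribute at most $Ch^{d+1}2^{-l(2\theta-1)}$ to the sum in the lemma. By (7), at most $C|\log h|$ of these groups are nonempty. The modes with $h\omega_k>1$ contribute at most $h|b|^2\le h^{d+1}$. ■

Consider now the linear system

$$y'=z,\qquad z'=-A(t)y+b,\qquad b\in\tilde V\text{ independent of }t. \tag{8}$$

**LEMMA 3.3** *(i) For $0\le s\le1$ we have $\|X\|_{s,t'}\le e^{C|t'-t|}\|X\|_{s,t}$. If $b=0$, the solutions of (8) satisfy*

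$$\|X(t')\|_{s,t'}\le e^{C|t'-t|}\|X(t)\|_{s,t}. \tag{9}$$

*(ii) Suppose that $a_{ij}\in C^2(\bar I,L^\infty(\Omega))$. There are Euclidean norms $\|\cdot\|_{*,t}$, uniformly equivalent to $\|\cdot\|_{2,t}$, for which (9) also holds. A solution of (8) which vanishes at some time satisfies $\|X(t)\|_{*,t}\le C|b|$ on $\bar I$.*

**Proof.** (i) As quadratic forms, $A(t')\le e^{C|t'-t|}A(t)$ for all $t,t'$. By the Löwner–Heinz inequality and inversion, the same relation holds for $A^s$ when $-1\le s\le1$. This proves the first assertion, and it shows that $-CA^s\le(A^s)'\le CA^s$. In the derivative of $\|X(t)\|^2_{s,t}$, the terms containing $y'$ and $z'$ cancel when $b=0$. Gronwall's inequality gives (9).

(ii) The operators $\Lambda:=A^{-1}A'$ and $\Lambda'=A^{-1}A''-\Lambda^2$ are uniformly bounded on $(\tilde V,\|\cdot\|)$. Put

$$\zeta:=z+\Lambda y,\qquad\|X\|^2_{*,t}:=|Ay|^2+a(t,\zeta,\zeta).$$

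The equivalence of norms follows from $\|y\|\le C|Ay|$. Along a solution of (8),

$$(Ay)'=A\zeta,\qquad\zeta'=b-Ay+\Lambda'y+\Lambda z.$$

Consequently $\mathcal E:=|Ay-b|^2+a(t,\zeta,\zeta)+|b|^2$ satisfies

$$|\mathcal E'|=|a_t(t,\zeta,\zeta)+2a(t,\zeta,\Lambda'y+\Lambda z)|\le C\mathcal E.$$

Both remaining assertions follow from Gronwall's inequality. ■

## 4. Convergence rates

We begin with the fully discrete problem. The dimension condition below holds, for example, when the $S_i$ are the simplices of a quasi-uniform triangulation and $V^n$ is the corresponding space of piecewise affine functions.

**THEOREM 4.1** *Let $d\ge1$, $\dim V^n\le\kappa h^{-d}$ and $N\le h^{-\kappa}$. Under the assumptions of Section 2, every $r\in R^h$ has a rounding $w$ such that the solutions of (5) satisfy*

$$\max_j\big(\|y_w^j-y_r^j\|+|z_w^j-z_r^j|\big)\le C\Delta t,$$

$$\max_j|y^j_w-y^j_r|+\max_m|J^n_m(w)-J^n_m(r)|\le C\ell h\,\Delta t.$$

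**Proof.** Take $\tilde V=V^n$. The operator $\mathcal A_j(y,z):=(z,-A(t_{j+1})y)$ is skew-adjoint for every norm $\|\cdot\|_{s,t_{j+1}}$. Since $\vartheta\ge1/2$, the operators

$$K_j:=(\mathrm{Id}-\vartheta\Delta t\,\mathcal A_j)^{-1},\qquad T_j:=K_j(\mathrm{Id}+(1-\vartheta)\Delta t\,\mathcal A_j)$$

are contractions for these norms. By Lemma 3.3(i), for $0\le s\le 1$ the norm of $T_j$ from $\|\cdot\|_{s,t_j}$ to $\|\cdot\|_{s,t_{j+1}}$ is at most $e^{C/N}$. Define

$$b_{ij}(u):=1_{S_i}\int_{I_j}[f(t,y_r^j,u)-f(t,y_r^j,r_{ij})]\,dt,\qquad v_{ij}(u):=K_j(0,\Pi b_{ij}(u)).$$

By (4), the function $b_{ij}(u)$ is bounded by $B\Delta t$, and clearly $v_{ij}(r_{ij})=0$. We apply Lemma 3.1 to three observed recursions. The first two have these $T_j$ and $v_{ij}$, and hence the same solution $X_j$.

(a) Use the norms $\|\cdot\|_{1,t_j}$, and let $D_j$ be the identity. We can take $\sigma^2=C\Delta t^2h^d$, $\tau=Ch^{-d}$ and $\rho=1$.

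(b) Use the norms $\|\cdot\|_{1/2,t_j}$, and let $D_j$ be the identity into $\|\cdot\|_{0,t_j}$. Lemma 3.2 allows $\sigma^2=C\Delta t^2\ell h^{d+1}$. By (7) we have $\sum_k\omega_k^{-1}\le C\ell h^{1-d}$, so we can take $\tau=C\ell h^{1-d}$ and $\rho=C$.

(c) Use $H_j=\mathbb R^{q+1}$, with $T_j=D_j=\mathrm{Id}$, and the vectors with components

$$\int_{Q_{ij}}[g_m(x,t,y_r^j,u)-g_m(x,t,y_r^j,r_{ij})]\,dx\,dt.$$

Here $\sigma=Ch^d\Delta t$, $\tau=q+1$ and $\rho=1$.

Since $\log2N\le C|\log h|\le C\ell h^{1-d}$, we obtain a rounding $w$ with

$$\|X_j\|_{1,t_j}\le C\Delta t,\qquad\|X_j\|_{0,t_j}\le C\ell h\Delta t,$$

$$\Big|\sum_{i,j}\int_{Q_{ij}}[g_m(x,t,y^j_r,w)-g_m(x,t,y^j_r,r)]\,dx\,dt\Big|\le C\ell h\Delta t. \tag{10}$$

The remainder $\tilde X_j:=(y_w^j-y_r^j,z_w^j-z_r^j)-X_j$ starts at zero. It solves the linear scheme with right-hand side $\int_{I_j}[f(t,y_w^j,w)-f(t,y_r^j,w)]\,dt$. By (2),

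$$\|\tilde X_{j+1}\|_{1,t_{j+1}}\le(1+C\Delta t)\|\tilde X_j\|_{1,t_j}+C\Delta t\,\|X_j\|_{0,t_j}.$$

Hence $\|\tilde X_j\|_{1,t_j}\le C\ell h\Delta t$, which proves both state estimates. The same stability bound shows that the discrete states are uniformly bounded in $L^2(\Omega)$. The estimate of the functionals now follows from (3) and (10). ■

The exact equation has infinitely many modes, and none of them is damped. To control the high ones we use the fact that the control is constant in time on each cell. We suppose in addition that

$$a_{ij}\in C^2(\bar I,L^\infty(\Omega)),\qquad|f(x,t,y,u)-f(x,t',y,u)|\le L|t-t'|\ \text{ for } t,t'\text{ in the same }I_j. \tag{11}$$

**THEOREM 4.2** *Let $d\le3$ and $h/\kappa\le\Delta t\le\kappa h$. Under the assumptions of Section 2 and (11), every $r\in R^h$ has a rounding $w$ such that the solutions of (1) satisfy*

$$\max_t|y_w(t)-y_r(t)|+\max_m|J_m(w)-J_m(r)|\le C\ell h^2. \tag{12}$$

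*Suppose moreover that the $a_{ij}$ do not depend on $t$, that $f$ is $L$-Lipschitz in $x$, and that the $S_i$ are convex with diameter at most $\kappa h$. Then $w$ can be chosen to satisfy also*

$$\max_t\big(\|y_w(t)-y_r(t)\|+|y_w'(t)-y_r'(t)|\big)\le C\ell'h, \tag{13}$$

*where $\ell':=1$ for $d\le2$ and $\ell':=|\log h|$ for $d=3$.*

**Proof.** *Step 1: reduction to a linear problem.* Let $Y[\psi]$ be the solution of the linear equation with right-hand side $\psi$ and zero initial data. Put

$$\varphi(x,t,u):=f(x,t,y_r,u)-f(x,t,y_r,r).$$

Then $|\varphi|\le B$ and $\varphi(x,t,r(x,t))=0$. Furthermore,

$$y_w-y_r=Y[\varphi(w)]+Y[f(y_w,w)-f(y_r,w)].$$

By (2), the energy estimate and Gronwall's inequality, the energy norm of the last term is at most $C\max_t|Y[\varphi(w)](t)|$. In view of (3), it therefore suffices to prove the state estimates for $Y[\varphi(w)]$, together with

$$\Big|\int_Q[g_m(x,t,y_r,w)-g_m(x,t,y_r,r)]\,dx\,dt\Big|\le C\ell h^2. \tag{14}$$

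It is enough to do this for the Galerkin approximations of $Y$, uniformly along an increasing sequence of spaces $\tilde V$ whose union is dense in $V$. Indeed, the set $\prod_{i,j}\operatorname{supp}r_{ij}$ of roundings is compact. Along a subsequence the roundings converge, the right-hand sides converge in $L^2(Q)$, and the Galerkin solutions converge weakly star in $L^\infty(I,V)\cap W^{1,\infty}(I,L^2(\Omega))$. All the bounds pass to the limit.

From now on $Y$ denotes the solution operator on a fixed $\tilde V$. For time independent coefficients, we take for $\tilde V$ the span of the first eigenfunctions of the elliptic operator. Lemma 3.1 will be applied once, to all the recursions constructed below and to recursion (c) of the preceding proof with $y_r$ in place of $y_r^j$. The latter gives (14).

*Step 2: averaging in time.* Let $\bar\varphi(x,t,u)$ be the mean of $\varphi(x,\cdot,u)$ over the interval $I_j$ containing $t$. For any $w\in W^h$, put $\psi:=\varphi(w)-\bar\varphi(w)$. By (2) and (11),

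$$|\psi(x,t)|\le2L\Big(\Delta t+\int_{I_j}|\partial_ty_r(x,s)|\,ds\Big),\qquad t\in I_j.$$

Thus $|\psi(t)|\le Ch$. Since $\psi$ has integral zero over each $I_j$, its primitive $\Psi(t):=\int_0^t\psi\,ds$ satisfies $|\Psi(t)|\le Ch^2$.

The pair $y=Y[\psi]$, $z=y'-\Pi\Psi$ solves $y'=z+\Pi\Psi$, $z'=-Ay$. Duhamel's formula and (9) with $s=0$ give

$$\max_t|Y[\psi](t)|\le Ch^2.$$

For (12), it remains to estimate $Y[\bar\varphi(w)]$.

*Step 3: low and high modes.* Let $T_j$ be the evolution operator of (8), with $b=0$, from $t_j$ to $t_{j+1}$. Let $v_{ij}(u)$ be the value at $t_{j+1}$ of the solution of (8) which vanishes at $t_j$, for

$$b=\Pi\big(1_{S_i}\bar\varphi(\cdot,t_j,u)\big).$$

Then $X_j$ is the pair formed by $Y[\bar\varphi(w)]$ and its time derivative at $t_j$. We observe this recursion in two ways.

First use the norms $\|\cdot\|_{1/2,t_j}$. Let $D_j$ be the projection onto the modes of $A(t_j)$ with $k\le h^{-d}$, measured in $\|\cdot\|_{0,t_j}$. By Duhamel's formula, Lemmas 3.2 and 3.3(i), and (7), we can take

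$$\sigma^2=C\ell h^{d+3},\qquad\tau=C\ell h^{1-d},\qquad\rho=C.$$

Next use the norms $\|\cdot\|_{*,t_j}$. Let $D_j$ be the projection onto the modes with $k>h^{-d}$, again measured in $\|\cdot\|_{0,t_j}$. Because $d\le3$, inequality (7) gives $\sum_{k>h^{-d}}\omega_k^{-4}\le Ch^{4-d}$. By Lemma 3.3(ii), we can take

$$\sigma^2=Ch^d,\qquad\tau=Ch^{4-d},\qquad\rho=Ch^4.$$

In both cases $\rho\log2N\le C\tau$. Lemma 3.1 bounds the low modes by $C\ell h^2$ and the high modes by $Ch^2$. Hence $\|X_j\|_{0,t_j}\le C\ell h^2$ for every $j$.

For $t\in I_j$, the free evolution of $X_j$ satisfies the same bound, by (9). The solution generated by the right-hand side on $(t_j,t)$ has a time derivative of $L^2$ norm at most $Ch$, so its own $L^2$ norm is at most $Ch^2$. This proves (12).

*Step 4: the energy estimate.* Make the additional assumptions, and let $c_{ij}(u)$ be the mean of $\varphi(\cdot,\cdot,u)$ over $Q_{ij}$. On this cell,

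$$|\nabla_{x,t}\varphi(\cdot,\cdot,u)|\le C(1+|\nabla_{x,t}y_r|),$$

uniformly in $u$. By Poincaré's inequality on convex sets, replacing $\varphi(w)$ by its cell means $c_{ij}(w_{ij})$ changes it by at most $Ch$ in $L^2(Q)$. The solution changes by at most $Ch$ in energy. We may thus use the recursion of Step 3 with $b=c_{ij}(u)\Pi1_{S_i}$.

Put $\lambda_k:=\max(1,h\omega_k)$. We claim that

$$\sum_{\lambda_k\ge\lambda}(1_{S_i},e_k)^2\le Ch^d/\lambda,\qquad\lambda\ge1. \tag{15}$$

For $\lambda=1$ this is Bessel's inequality. For $\lambda>1$, consider

$$\chi:=\min\big(1,\lambda h^{-1}\operatorname{dist}(\cdot,\mathbb R^d\setminus S_i)\big)\in V.$$

Since $S_i$ is convex with diameter at most $\kappa h$, its inner boundary layer of width $h/\lambda$ has measure at most $Ch^d/\lambda$. Hence $|1_{S_i}-\chi|^2\le Ch^d/\lambda$ and $\|\chi\|^2\le C\lambda h^{d-2}$. As the $e_k$ are now exact eigenfunctions,

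$$\sum_{\lambda_k\ge\lambda}(\chi,e_k)^2\le C(h/\lambda)^2\|\chi\|^2,$$

and (15) follows.

Set $\beta:=5/2$ if $d\le2$ and $\beta:=3$ if $d=3$. When $d=3$, retain for the moment only the modes with $\omega_k\le h^{-2}$. On the retained modes use the squared norm

$$\sum_k\lambda_k^\beta\big[\omega_k^2(y,e_k)^2+(z,e_k)^2\big],$$

which the free evolution preserves. Let $D_j$ be the identity into the energy norm. The energy of $v_{ij}(u)$ in mode $k$ is

$$c_{ij}(u)^2(1_{S_i},e_k)^2\Big|\int_{I_j}e^{\mathrm i\omega_kt}dt\Big|^2\le Ch^2\lambda_k^{-2}(1_{S_i},e_k)^2.$$

Group the modes according to $\lambda\le\lambda_k<2\lambda$, with $\lambda=1,2,4,\dots$. If $d=3$, there are at most $C|\log h|$ groups. By (15), the squared weighted norm of $v_{ij}(u)$ is at most $Ch^{d+2}\sum_\lambda\lambda^{\beta-3}$. By (7), the squared Hilbert–Schmidt norm of $D_j$ is at most $Ch^{-d}\sum_\lambda\lambda^{d-\beta}$. We can therefore take

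$$\sigma^2=C\ell'h^{d+2},\qquad\tau=C\ell'h^{-d},\qquad\rho=1.$$

Lemma 3.1 gives the bound $C\ell'h$ at the times $t_j$.

Each time step adds at most $Ch^2$ to the energy norm of the discarded modes, because $|\int_{I_j}e^{\mathrm i\omega_kt}dt|\le2h^2$ for them. Their total is at most $CNh^2\le Ch$. Finally, the energy norm changes by at most $Ch$ within a time step. This proves (13). ■

We now return to the optimal control problem. Fix $0\le p\le q$. For $\varepsilon\ge0$, let $\mathrm{val}_R(\varepsilon)$ and $\mathrm{val}_W(\varepsilon)$ be the infima of $J_0$ over $R^h$ and $W^h$, respectively, subject to

$$|J_m|\le\varepsilon\quad(1\le m\le p),\qquad J_m\le\varepsilon\quad(p<m\le q).$$

For the scheme (5), replace $J_m$ by $J_m^n$.

**THEOREM 4.3** *Under the assumptions of Theorem 4.1, or those of the first part of Theorem 4.2, there is $\delta\le C\ell h\Delta t$ such that, for every $\varepsilon\ge0$,*

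$$\mathrm{val}_R(\varepsilon+\delta)\le\mathrm{val}_W(\varepsilon+\delta)\le\mathrm{val}_R(\varepsilon)+\delta.$$

*Without state constraints, the two optimal values differ by at most $\delta$.*

**Proof.** The first inequality follows from $W^h\subset R^h$. For the second, round any relaxed control that is admissible with tolerance $\varepsilon$. Each functional changes by at most $\delta$. ■

No constraint qualification or second order condition is needed here.

## 5. Lower bounds

In this section $\Omega=(0,1)^d$, $T=1$ and $h=\Delta t=1/n$, and the $P=n^{d+1}$ cells are cubes. We take $U=\{-1,1\}$, $f=u$ and zero initial data. A relaxed control is then determined by its vector of cell means in $[-1,1]^P$. All states are exact solutions of (1).

**EXAMPLE 5.1** Let the elliptic operator be $-\Delta/d$, and let $r$ have mean zero in every cell, so that $y_r=0$. Sum-up rounding with a fixed rule for ties alternates between the two control values along the chosen ordering of the cells. Suppose that consecutive cells share a face, as they do along a Hilbert curve. The result is the checkerboard

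$$w=\pm\operatorname{sign}\big(e(x)\sin\pi nt\big),\qquad e(x):=\prod_{i=1}^d\sqrt2\sin\pi nx_i.$$

The mode $e$ has frequency $\pi n$, so that

$$|(y_w(1),e)|=\frac{\|e\|_{L^1}}{\pi n}\int_0^1|\sin\pi nt|\,dt=ch.$$

Thus $|y_w(1)-y_r(1)|\ge ch$ and $\|y_w(1)-y_r(1)\|\ge c$.

The bounds that follow apply to all methods. The next lemma is a version of the volume argument of Lovász et al. (1986); for its formulation with singular values, compare Larsen (2019).

**LEMMA 5.1** *Let $\mathcal M$ be a linear map from $\mathbb R^P$ to a Hilbert space, with singular values $s_1\ge s_2\ge\dots$, and let $1\le k\le P$. There is a set $Z$ of $k$ indices with the following property. For every nonempty finite set $\mathcal W\subset\mathbb R^P$, some $\xi\in[-1,1]^P$ vanishing outside $Z$ satisfies*

$$\min_{w\in\mathcal W}|\mathcal M(w-\xi)|\ge c\,(\operatorname{card}\mathcal W)^{-1/k}\,\frac{k\,s_k}{\sqrt P}.$$

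**Proof.** Let $E$ be the $k\times P$ matrix whose rows are the first $k$ right singular vectors. Then $|\mathcal Mv|\ge s_k|Ev|$ for all $v$. By the Cauchy–Binet formula, some set $Z$ of $k$ columns of $E$ has a determinant of modulus at least $\binom Pk^{-1/2}\ge(k/eP)^{k/2}$. The image of $[-1,1]^Z$ under $E$ therefore has volume at least $2^k(k/eP)^{k/2}$.

A ball of radius $t$ in $\mathbb R^k$ has volume at most $(2\pi e/k)^{k/2}t^k$. The balls of radius $t$ centred at the points $Ew$ can thus cover this image only if $t\ge c(\operatorname{card}\mathcal W)^{-1/k}k/\sqrt P$. ■

**THEOREM 5.1** *Let the elliptic operator be $-\Delta$.*

*(i) If $r$ has mean zero in every cell, then every $w\in W^h$ satisfies*

$$\|y_w-y_r\|_{L^1(Q)}\ge ch^2,\qquad\|y_w-y_r\|_{H^1(Q)}\ge ch.$$

*In particular, for the cost $\int_Q|y|\,dx\,dt$ without constraints, the classical and relaxed optimal values differ by at least $ch^2$.*

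*(ii) If $d=1$ and $n$ is large, there is $r\in R^h$ all of whose roundings satisfy*

$$\|y_w-y_r\|_{L^2(Q)}\ge ch^2|\log h|.$$

*If $f$ is replaced by $1_Z(x,t)\,u$, for a suitable union of cells $Z$, this bound holds for every $w\in W^h$.*

**Proof.** (i) Fix a nonzero, nonnegative smooth function with compact support in $(0,1)^{d+1}$. Let $\psi_{ij}$ be its copy, of the same height, on $Q_{ij}$, and put $\psi:=\sum w_{ij}\psi_{ij}$. Then

$$c=\int_Qw\psi=\int_Qy_w(\psi_{tt}-\Delta\psi)=\int_Q(\nabla y_w\cdot\nabla\psi-\partial_ty_w\,\psi_t).$$

The first derivatives of $\psi$ are bounded by $Ch^{-1}$ and the second by $Ch^{-2}$. Since $y_r=0$, the assertions follow.

(ii) Regard the solution operator $Y$ as an operator on $L^2(Q)$. Consider the square

$$0<t+x-\tfrac12<1,\qquad0<t-x+\tfrac12<1,$$

which lies in $Q$. Waves generated in this square do not return to it after reflection. In these two characteristic coordinates, the compression of $Y$ to the square is therefore one quarter of the tensor product of two operators of indefinite integration on $(0,1)$. Its singular values are

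$$\pi^{-2}(2i-1)^{-1}(2j-1)^{-1},\qquad i,j\ge1.$$

Let $k$ be the number of pairs with $(2i-1)(2j-1)\le\sqrt n$. Then $c\sqrt n\log n\le k\le P$, and $s_k(Y)\ge\pi^{-2}n^{-1/2}$.

Let $\Pi_h$ denote averaging over the cells. Since $Y^*$ is bounded from $L^2(Q)$ to $H^1(Q)$, the norm of $Y(\mathrm{Id}-\Pi_h)$ is at most $Ch$. Let $\mathcal M$ map the vector of cell values of a right-hand side to its solution in $L^2(Q)$. Each cell has area $h^2$, so for large $n$

$$s_k(\mathcal M)=h\,s_k(Y\Pi_h)\ge h(\pi^{-2}n^{-1/2}-Ch)\ge chn^{-1/2}.$$

Apply Lemma 5.1 with $\mathcal W=\{-1,1\}^Z$, extended by zero outside $Z$. Since $\sqrt P=n$, the resulting lower bound is $ch^2\log n$. Let $r$ have the means $\xi$ on $Z$ and equal $\delta_1$ elsewhere. Every rounding agrees with $r$ outside $Z$, which proves the first assertion. For $f=1_Zu$ the control values outside $Z$ have no effect, which proves the second. ■

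The functions $1_Zu$ satisfy (2), (4) and (11) with constants independent of $h$. Hence the state estimate in (12) is sharp for each $d\le3$, even if values outside the supports of $r$ are allowed. Estimate (13) is sharp for $d\le2$. The logarithm for $d=1$ has the same origin as the one in the discrepancy of planar rectangles, see Matoušek et al. (2020).

Our last result shows that the rounding must be adapted to the equation. Let $y^\mu$ denote the state for the operator $-\mu^2\Delta$.

**THEOREM 5.2** *For every $d\ge1$ and all large $n$, there is $r\in R^h$ such that*

$$\int_1^2|y^\mu_w(1)-y^\mu_r(1)|^2\,d\mu\ge ch^3\qquad\text{for every }w\in W^h.$$

*Consequently, any deterministic or randomized method which chooses $w$ independently of $\mu$ has a root mean square error of at least $ch^{3/2}$ for some $\mu\in[1,2]$.*

**Proof.** Let $e_m:=\prod_i\sqrt2\sin\pi m_ix_i$. We retain the multi-indices with $n/8\le|m|\le n/4$, of which there are at least $cn^d$. Define

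$$\mathcal M:\mathbb R^P\to L^2((1,2)\times\Omega)$$

by mapping a piecewise constant right-hand side $\psi$ to the projection of its final state onto these modes, regarded as a function of $\mu$ and $x$.

Let $\psi_{ml}$ be the value of $(\psi(t),e_m)$ for $lh<1-t<(l+1)h$, and put $\alpha:=\mu\pi|m|h$. By Duhamel's formula, the coefficient of $e_m$ in the final state is

$$\frac{2h^2\sin(\alpha/2)}{\alpha^2}\sum_{l=0}^{n-1}\psi_{ml}\sin\big((l+\tfrac12)\alpha\big). \tag{16}$$

As $\mu$ runs through $[1,2]$, the variable $\alpha$ runs through a subinterval of $[\pi/8,\pi/2]$ of length at least $\pi/8$. The factor before the sum is comparable to $h^2$, and $d\alpha/d\mu$ is comparable to one. The sines in (16) are orthogonal on $(0,\pi)$. Together with Bessel's inequality in $x$, this gives

$$s_1(\mathcal M)^2\le Ch^{d+4}.$$

On the other hand, $\int_1^2\sin^2((l+\frac12)\alpha)\,d\mu\ge c$, uniformly in $l$ and $m$. Poincaré's inequality on the cubes shows that $e_m$ differs from its cell averages by at most $h|m|\le1/4$ in $L^2(\Omega)$. Hence $\sum_i(1_{S_i},e_m)^2\ge ch^d$. Applying (16) to the indicator of each cell and summing, we obtain

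$$\sum_ks_k(\mathcal M)^2\ge c\,n^d\cdot n\cdot h^{d+4}=cPh^{d+4}.$$

These two bounds imply that $s_k(\mathcal M)^2\ge ch^{d+4}$ for some $k\ge cP$. Lemma 5.1, with $\mathcal W=\{-1,1\}^P$, provides $\xi\in[-1,1]^P$ such that

$$|\mathcal M(w-\xi)|^2\ge cPh^{d+4}=ch^3\quad\text{for every }w\in W^h.$$

Let $r$ have the means $\xi$. For a randomized method, take expectations and use Fubini's theorem. ■

## 6. Final comments

For the fully discrete problem, the proof is a randomized algorithm. If each $r_{ij}$ has at most $K$ atoms, Lemma 3.1 needs $O(\log(2KMN))$ rounds, each with at most $KMN/2$ vectors. Aden-Ali (2026) has shown that signs satisfying (6) can be drawn in linear time. With that procedure, the rounding of Theorem 4.1 is found with probability at least $1/2$ at polynomial cost in real arithmetic.

The rounding uses only values in the supports of the $r_{ij}$. If $r$ satisfies the piecewise minimum principle of Chryssoverghi et al. (1998), each $w_{ij}$ therefore minimizes the same cell Hamiltonian, formed with the state and the adjoint state of $r$.

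Our estimates compare classical and relaxed controls on a given mesh. Approximating an arbitrary measurable relaxed control by a piecewise constant one is a separate matter, and second order is impossible there without regularity. Take $d=1$ in the setting of Theorem 5.1. The relaxed control with mean $\sin(2\pi nx)\sin(2\pi nt)$ produces a state of size $h$ in a mode which no control in $R^h$ can excite.

We do not determine the best rate for the exact equation when $d\ge4$, nor whether the logarithm in (13) is necessary when $d=3$.
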